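# Inversion models from three grades

Claude

*Autonomous unpublished manuscript*

**Abstract**

Do ratings determine the Mallows-like model that generated them? Suppose that each rater ranks all $n$ items, but reports only the grades obtained by cutting the ranking at positions independent of it. We show that three nonempty grades, of any sizes, identify every inversion model with finite pairwise weights. This includes every Recursive Inversion Model (RIM) with unknown tree. Two grades of given sizes never identify all RIMs. They identify almost every RIM, within that class, exactly when both grades have at least two items. For RIMs whose absolute weights sum to at most $\beta$ at each item, $\mathrm{poly}(n)e^{O(\beta)}$ three-grade ratings suffice to estimate the distribution of complete rankings to any fixed accuracy, and exponential dependence on $\beta$ is necessary.

## 1 Inversion models and their partial observations

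Let $\mathcal E$ be a set of $n\ge3$ items, and write $e\prec_\pi f$ when the permutation $\pi$ places $e$ before $f$. An *inversion model* is given by a real antisymmetric matrix $X=[X_{ef}]$, through

$$P_X(\pi)=\frac1{Z_X(\mathcal E)}\exp\Big(\sum_{e\prec_\pi f}X_{ef}\Big).\tag{1}$$

For $A\subseteq\mathcal E$, we denote by $Z_X(A)$ the sum of such exponentials over all orderings of $A$. Thus (1) is the full exponential family whose sufficient statistics are the pairwise precedences. It goes back to Babington Smith (1950), and its algebra was studied by Sturmfels and Welker (2012).

The RIM of Meek and Meilă (2014) is a subfamily with tractable $Z$. Let $\tau$ be a rooted binary tree with leaves $\mathcal E$. We identify a node with the set of items below it, and call the children of an internal node $\mathcal L_i,\mathcal R_i$. Let $V_\tau$ be the $(n-1)$-dimensional space of antisymmetric matrices that take a constant value $x_i$ on each $\mathcal L_i\times\mathcal R_i$. A *RIM* is a member of some $V_\tau$, and its usual parameters are $\theta_i=2x_i$. Exchanging two children only changes the sign of $x_i$, so we allow both signs and regard children as unordered. The Generalized Mallows model (GMM) of Fligner and Verducci (1986) is the case where each $\mathcal L_i$ is a single item.

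A *partial ranking* $\sigma=(E_1|\dots|E_K)$ of *shape* $\lambda=(n_1,\dots,n_K)$ results from cutting $\pi$ into $K$ consecutive *grades* of sizes $n_k\ge1$ and forgetting the order within each. Summing (1) over the forgotten orders gives

$$P_X(\sigma)=\exp\Big(\sum_{k<l}\ \sum_{e\in E_k,\,f\in E_l}X_{ef}\Big)\ \frac{Z_X(E_1)\cdots Z_X(E_K)}{Z_X(\mathcal E)}.\tag{2}$$

Inference from partial rankings was developed by Lebanon and Mao (2008) for Mallows models, and by Huang et al. (2012) for riffle independent models. Meilă and Meek (n.d.) showed that for a RIM, evaluating (2) costs little more than evaluating (1); see also Wagner (2023).

Our question concerns what this likelihood contains. *For which shapes does the law of $\sigma$ determine $X$?* A rating discards most of the ranking, and Meilă and Meek (n.d.) point out that the usual sufficient statistics are lost with it. Is the model lost as well?

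The closest result we know is that of Meek and Meilă (2014), who characterize identifiability of the RIM tree from complete rankings. Several trees can carry the same $X$, so recovering $X$ is the most one can ask of any data. Identifiability from incomplete data has been studied for other models, such as Plackett–Luce mixtures (Zhao and Xia, 2019). To our knowledge, the question above has not been treated for RIMs or for the family (1).

We write $\|X\|=\max_{e,f}|X_{ef}|$ and abbreviate $A\cup\{e\}$ to $Ae$. Define

$$\Delta_\lambda(X,X')=\max_{\sigma\text{ of shape }\lambda}\Big|\log\frac{P_{X'}(\sigma)}{P_X(\sigma)}\Big|.$$

Replacing $X$ by $X'$ changes both the exponent in (1) and $\log Z_X(\mathcal E)$ by at most $\binom n2\|X-X'\|$. Hence, for every shape, including complete rankings,

$$\Delta_\lambda(X,X')\le n(n-1)\|X-X'\|.\tag{3}$$

## 2 The information in three grades

Our first result is that (3) can be reversed as soon as there are three grades.

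**Theorem 1** *Let $\lambda$ be any shape with $K\ge3$. For all antisymmetric $X,X'$,*

$$\|X-X'\|\le2n^4\,\Delta_\lambda(X,X').$$

*In particular, the law of a partial ranking of shape $\lambda$ determines $X$, and with it the law of the complete ranking.*

The theorem needs no tree, no genericity, and no bound on the weights. It is instructive to look first at top-2 rankings. There, (2) gives $P_X(e|f|\text{rest})/P_X(f|e|\text{rest})=\exp(2X_{ef})$, because two grades of equal size can be exchanged without changing the $Z$ factors. A general shape permits no such exchange, and for a general $X$ we have no formula for $Z_X$. The $Z$ factors can nevertheless be eliminated from the *cyclic sums*

$$C_X(a,b,c)=X_{ab}+X_{bc}+X_{ca}.$$

**Lemma 2** *Let $K=3$ and let $a,b,c$ be distinct items. Partition the other items into $A_1,A_2,A_3$ with $|A_k|=n_k-1$, and put $p_{abc}=P_X(A_1a|A_2b|A_3c)$. Then*

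$$\log\frac{p_{abc}\,p_{bca}\,p_{cab}}{p_{acb}\,p_{bac}\,p_{cba}}=2C_X(a,b,c).$$

**Proof.** Each of $a,b,c$ occupies each grade once in the numerator and once in the denominator. So all the $Z$ factors in (2) cancel, as do all weights involving another item. The remaining weights sum to $C_X(a,b,c)$ in the numerator and to $-C_X(a,b,c)$ in the denominator. ∎

For $n=3$, the two products are the terms of the known cubic relation of the Birkhoff model (see Sturmfels and Welker, 2012). Cyclic sums determine a matrix up to a *gradient* $u_e-u_f$, a fact familiar from Hodge-theoretic ranking (Jiang et al., 2011). What remains is to show that no gradient goes unnoticed. Its effect between the grades turns out to be strictly larger than anything it can conceal within them.

**Proof of Theorem 1.** Merging adjacent grades does not increase $\Delta_\lambda$, so assume $K=3$. Put $\delta=\Delta_\lambda(X,X')$ and $D=X'-X$.

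*Reduction to a gradient.* By Lemma 2, $|C_D|\le3\delta$ on every triple. Fix an item $o$, and set $u_e=D_{eo}$ and $Y_{ef}=X_{ef}+u_e-u_f$. Then $X'_{ef}-Y_{ef}=C_D(e,f,o)$, so $\|X'-Y\|\le3\delta$. By (3),

$$\Delta_\lambda(X,Y)\le\eta:=3n^2\delta.$$

Let $k,l$ index two smallest grades, with sizes $p=n_k\le r=n_l$. Note that $2r<n$. Choose $2r$ distinct items so that $e_1,\dots,e_r$ have the $r$ largest values of $u$ and $f_1,\dots,f_r$ have the $r$ smallest. Adding a constant to $u$ leaves $Y$ unchanged, so we may assume $u_{e_j}\ge0\ge u_{f_j}$ for all $j$. Put

$$w=\sum_{j=1}^r(u_{e_j}-u_{f_j})\ \ge\ \max u-\min u=\|Y-X\|.$$

By (2), $\log(P_Y(\sigma)/P_X(\sigma))=\text{const}+F_1(E_1)+F_2(E_2)+F_3(E_3)$, where

$$F_h(A)=m_h\sum_{e\in A}u_e+\log\frac{Z_Y(A)}{Z_X(A)},\qquad m_h=\sum_{j>h}n_j-\sum_{j<h}n_j.$$

The definition of $m_h$ gives $|m_k-m_l|\ge p+r$. Comparing the two sums $Z$ term by term gives

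$$\Big|\log\frac{Z_Y(A)}{Z_X(A)}\Big|\le\sum_{\{e,f\}\subseteq A}|u_e-u_f|\le(|A|-1)\sum_{e\in A}|u_e|.\tag{4}$$

For $J\subseteq[r]=\{1,\dots,r\}$, write $e_J=\{e_j:j\in J\}$, and likewise $f_J$. With $J$ a uniformly random $p$-subset of $[r]$, define

$$T_k=\frac rp\,\mathbb E\big[F_k(e_J)-F_k(f_J)\big],\qquad T_l=F_l(e_{[r]})-F_l(f_{[r]}).$$

*A lower bound on $|T_k-T_l|$.* By (4) and the signs of $u$, we have $|T_k-m_kw|\le(p-1)w$ and $|T_l-m_lw|\le(r-1)w$. Therefore

$$|T_k-T_l|\ge(p+r)w-(p+r-2)w=2w.\tag{5}$$

*An upper bound on $|T_k-T_l|$.* Fix two items $e\ne f$ and write $\partial F_h(A)=F_h(Ae)-F_h(Af)$. Let $A,B\subseteq\mathcal E\setminus\{e,f\}$ have sizes $p-1$ and $r-1$. If they are disjoint, exchanging $e$ and $f$ between grades $k$ and $l$ shows that

$$|\partial F_k(A)-\partial F_l(B)|\le2\eta.$$

Suppose $A'$ is obtained from $A$ by replacing one element. Since the third grade is nonempty, $p+(r-1)\le n-2$, so some $B$ is disjoint from $A\cup A'$. It follows that $|\partial F_k(A)-\partial F_k(A')|\le4\eta$. Any $A$ is at most $p-1$ replacements away from a set disjoint from a given $B$. Hence

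$$|\partial F_k(A)-\partial F_l(B)|\le4p\eta\qquad\text{for all }A,B,\text{ disjoint or not.}\tag{6}$$

Now pass from $f_{[r]}$ to $e_{[r]}$ by replacing $f_j$ with $e_j$, one $j$ at a time. This writes $T_l=\sum_j\gamma_j$, where $\gamma_j$ is a value of $\partial F_l$ for the pair $(e_j,f_j)$. Telescoping $F_k$ in the same way and applying (6) gives

$$\Big|F_k(e_J)-F_k(f_J)-\sum_{j\in J}\gamma_j\Big|\le4p^2\eta.$$

Averaging over $J$ and multiplying by $r/p$, we get $|T_k-T_l|\le4pr\eta\le n^2\eta$.

With (5), this yields $w\le n^2\eta/2$. Thus $\|D\|\le3\delta+\frac32n^4\delta\le2n^4\delta$. ∎

## 3 The information in two grades

A partial ranking of shape $(t,n-t)$ is an approval ballot, namely the set $S$ of the first $t$ items. We write $P_X(S)$ for its probability.

For the full family (1), two grades are not enough. Reversing orders shows that $Z_X=Z_{-X}$. If the rows of $X$ sum to zero, the exponent in (2) vanishes for every $S$. Then $X$ and $-X$ have the same law for all $t$ at once, so approval ballots cannot tell the direction of a pure cycle of preferences. For RIMs the answer is more delicate.

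**Theorem 3** *Let $\lambda=(t,n-t)$ with $1\le t\le n-1$.*

1. *If the tree $\tau$ is known, the law of $S$ determines $X\in V_\tau$.*
2. *There are two distinct GMMs with positive parameters and the same law of $S$.*
3. *If $t\in\{1,n-1\}$, every tree produces every strictly positive law of $S$.*
4. *If $2\le t\le n-2$, then for each $\tau$, every $X\in V_\tau$ outside a closed set of measure zero is the only RIM, on any tree, with its law of $S$.*

We begin by writing the product formula of Meilă and Meek (n.d.) in a symmetric form. Let

$$\langle m\rangle_x=\frac1m\sum_{j=1}^me^{(m+1-2j)x}=\frac{\sinh mx}{m\sinh x},\qquad G_x(m,k)=\prod_{j=1}^k\frac{\langle m-j+1\rangle_x}{\langle j\rangle_x}.$$

Suppose $X=x$ on $\mathcal L\times\mathcal R$, for disjoint sets of sizes $L,R$. Counting interleavings by inversions gives a Gaussian binomial coefficient, so

$$Z_X(\mathcal L\cup\mathcal R)=Z_X(\mathcal L)Z_X(\mathcal R)\binom{L+R}LG_x(L+R,L).$$

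Substitute this in (2) and regroup the factors. For a RIM, with $l_i=|S\cap\mathcal L_i|$ and $r_i=|S\cap\mathcal R_i|$, we obtain

$$P_X(S)=\binom nt^{-1}\prod_ig_i(l_i,r_i;x_i),\qquad g(l,r;x)=e^{x(lR-rL)}\,\frac{G_x(L,l)\,G_x(R,r)}{G_x(L+R,l+r)}.\tag{7}$$

The same calculation applies to any $X$ that equals $x$ across a partition $(\mathcal L,\mathcal R)$ of $\mathcal E$. It shows that $P_X(S)$ depends on $x$ only through the factor $g(l,r;x)$.

We need two properties. First, for $x\ne0$ the sequence $\langle m\rangle_x$ is strictly increasing. Hence

$$k\mapsto\log G_x(m,k)\ \text{ is strictly concave for }x\ne0,\tag{8}$$

while $G_0=1$. Second, for $0\le l<L$ and $0\le r<R$, define the *exchange ratio*

$$\rho(x)=\log\frac{g(l+1,r;x)}{g(l,r+1;x)}=(L+R)x+\log\frac{\langle L-l\rangle_x\langle r+1\rangle_x}{\langle l+1\rangle_x\langle R-r\rangle_x}.$$

Since $|\frac d{dx}\log\langle m\rangle_x|\le m-1$, the last term has derivative at most $L+R-2$ in absolute value. So every exchange ratio satisfies

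$$\rho(0)=0,\qquad2\le\rho'(x)\le2n.\tag{9}$$

**Proof of Theorem 3.** *Part 1.* Fix a node $i$. The interleavings at different nodes of a RIM are independent, and $s=l_i+r_i$ depends only on those above $i$. Given $s$, the count $l_i$ therefore has weights $\binom Ll\binom R{s-l}g(l,s-l;x_i)$. Let $\mu_s(x_i)$ be its mean.

For $0<s<L+R$, this law has at least two support points. By (9), $\mu_s'(x)=\mathrm{Cov}(l,\partial_x\log g)>0$, and $\mu_s(x)$ tends to the two endpoints of the support as $x\to\pm\infty$.

Let $p$ be any strictly positive law on $t$-sets. It gives positive probability to some such $s$, and then to every feasible $l$. Consequently the equation

$$\sum_sp(l_i+r_i=s)\,\mu_s(x)=\mathbb E_p[l_i]\tag{10}$$

has a unique solution $x_i(p)$. When $p=P_X$ with $X\in V_\tau$, this solution is $x_i$, which proves Part 1.

For later use, $x_i(p)$ is real analytic in $p$ by the implicit function theorem. Moreover, $x_i(p)=0$ whenever $p$ is invariant under permutations of $\mathcal L_i\cup\mathcal R_i$.

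*Part 2.* Take a GMM that splits off item $a$ with weight $x$, then item $b$ with weight $y>0$. Its other weights are arbitrary positive numbers. By (7), for every $(t-1)$-set $A$ avoiding $a,b$,

$$\log\frac{P_X(Aa)}{P_X(Ab)}=\rho(x)-(n-2)y-\log\frac{\langle t\rangle_y}{\langle n-t\rangle_y},\tag{11}$$

where $\rho$ is the exchange ratio at the root with $l=0$, $r=t-1$. We have $\langle t\rangle_y\ge1$ and $\langle n-t\rangle_y<e^{(n-2)y}$. By (9), some $x>0$ makes (11) vanish. The law of $S$ is then unchanged when $a$ and $b$ trade labels, whereas $X_{ab}$ changes sign. Figure 1 gives an example.

| $S$ | $ab$ | $ac$ | $ad$ | $bc$ | $bd$ | $cd$ |
|---|---|---|---|---|---|---|
| $105\,P(S)$ | 64 | 15 | 5 | 15 | 5 | 1 |

Figure 1: The common law of the top two items, unordered, under the GMMs with reference permutations $abcd$ and $bacd$ and $\vec\theta=(\log2,\log4,\log3)$. Item $a$ is ranked first with probability $24/45$ in one model and $16/45$ in the other. In general, for $t=n/2$, expression (11) vanishes when $n\theta_1=(n-2)\theta_2$.

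*Part 3.* For $t=1$, equation (10) matches the probability that the winner lies in $\mathcal L_i$, given that it lies in $\mathcal L_i\cup\mathcal R_i$. Multiplying these probabilities along the path to each leaf recovers $p$. The case $t=n-1$ follows from $P_{-X}(\mathcal E\setminus S)=P_X(S)$.

*Part 4.* Fix a tree $\tau'\ne\tau$. For $X\in V_\tau$, let $X'\in V_{\tau'}$ be obtained by solving (10) at the nodes of $\tau'$, with $p=P_X$. The map $X\mapsto(P_{X'}(S)-P_X(S))_S$ is real analytic on $V_\tau$. It vanishes exactly when some member of $V_{\tau'}$ has the same law as $X$. Its zero set is closed and null unless the map vanishes identically. There are finitely many trees, so by Part 1 it suffices to assume identical vanishing and derive a contradiction.

Let $M$ be a smallest node of $\tau'$ that is not a node of $\tau$. Let $\mathcal L,\mathcal R$ be its children, and $x'$ its weight in $X'$. The sets $\mathcal L,\mathcal R$ are nodes of $\tau$, but are not siblings there. Name them so that $\mathcal L$ is at least as deep in $\tau$ as $\mathcal R$. The sibling $O$ of $\mathcal L$ in $\tau$ is then disjoint from $\mathcal R$. Put $W=\mathcal E\setminus(\mathcal L\cup O)\supseteq\mathcal R$.

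Take $a\in\mathcal L$, $b\in\mathcal R$, $c\in O$, a fourth item $d$, and a set $A$ of $t-2$ other items. This is possible because $2\le t\le n-2$. Consider

$$H=\log\frac{P(Aac)\,P(Abd)}{P(Aad)\,P(Abc)}.$$

The exponential factors in (7) contribute nothing to $H$. By (8), a factor $G_x(|B|,|S\cap B|)$ with $x\ne0$ contributes

- a negative amount if $B\cap\{a,b,c,d\}$ is $\{a,c\}$ or $\{b,d\}$;
- a positive amount if this intersection is $\{a,d\}$ or $\{b,c\}$;
- zero otherwise.

In each case below, $P_X$ is invariant under permutations of $\mathcal L$ and of $\mathcal R$, so $X'$ vanishes inside both sets. Any node of $\tau'$ not contained in $\mathcal L$ or $\mathcal R$ contains both of $a,b$ or neither. Under $X'$, therefore, only the factors $G_{x'}(L,\cdot)$ and $G_{x'}(R,\cdot)$ can contribute to $H$.

*Case $|W|\ge2$.* Let $X$ be nonzero only at the node $\mathcal L\cup O$, and choose $d\in W\setminus\{b\}$. Under $X$, the denominator in (7) gives $H>0$. Under $X'$, the set $\mathcal L$ meets the four items in $\{a\}$, and $\mathcal R$ meets them in $\{b\}$ or $\{b,d\}$. So $H\le0$, a contradiction.

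In the remaining cases $W=\mathcal R=\{b\}$, and the root of $\tau$ separates $b$ from all other items. Let $X$ be nonzero only at the root. Then $P_X(S)\propto\omega^{\mathbf 1[b\in S]}$, and by (9) we can choose any $\omega>1$.

*Case $|W|=1$, $L\ge2$.* Choose $d\in\mathcal L\setminus\{a\}$. Under $X$ we have $H=0$, which forces $x'=0$. Then $X'$ vanishes inside $M$, so its law is symmetric in $a,b$. This contradicts $\omega>1$.

*Case $|W|=1$, $L=1$.* Now $M=\{a,b\}$. Let $O'$ be its sibling in $\tau'$, let $z$ be the value of $X'$ on $M\times O'$, and choose $c\in O'$. By symmetry, $X'$ vanishes inside $O'$. At the node $M$ we have $g(0,0)=g(1,1)=1$ and $g(1,0)+g(0,1)=2$. Take sets $A_1,A_2$ avoiding $a,b,c$, of sizes $t-1$ and $t-2$. Evaluating under $X$ and under $X'$ gives

$$\frac{1+\omega}2=\frac{P(A_1a)+P(A_1b)}{2P(A_1c)}=e^{\rho_1(z)},\qquad\frac{2\omega}{1+\omega}=\frac{2P(A_2ab)}{P(A_2ac)+P(A_2bc)}=e^{\rho_2(z)},$$

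where $\rho_1,\rho_2$ are exchange ratios at the node $M\cup O'$. By (9), the first equation forces $z\to\infty$ as $\omega\to\infty$. The second forces $z<\frac12\log2$. ∎

## 4 Model estimation from ratings

Theorem 1 justifies maximum likelihood (ML) estimation, including the search over trees. As in Huang et al. (2012), raters may use different shapes, chosen independently of their rankings.

**Corollary 4** *Fix $n$, and let $X$ belong to a closed set $\mathcal M$ of antisymmetric matrices, such as all of them or all RIMs. Observe $N$ i.i.d. partial rankings from $P_X$. Suppose the shape is independent of the ranking and has at least three grades with positive probability. Then an ML estimate $\hat X\in\mathcal M$ exists with probability tending to one, and $\|\hat X-X\|=O_P(N^{-1/2})$. Moreover, with probability tending to one, $\hat X\in V_\tau$ implies $X\in V_\tau$.*

**Proof.** An observation has law $p_X(\sigma)=\nu(\text{shape of }\sigma)P_X(\sigma)$ on a finite set, and the shape law $\nu$ does not affect the maximization. By Theorem 1, the smallest cell probability of $p_{X'}$ tends to zero as $\|X'\|\to\infty$. So the maximum is attained once every possible $\sigma$ has been seen.

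For the empirical law $\hat p$,

$$\mathrm{KL}(\hat p\|p_{\hat X})\le\mathrm{KL}(\hat p\|p_X)\le\chi^2(\hat p\|p_X)=O_P(1/N).$$

Pinsker's inequality gives $p_{\hat X}-p_X=O_P(N^{-1/2})$. As $p_X$ is positive, the same rate holds for $\Delta_\lambda(X,\hat X)$ whenever $\nu(\lambda)>0$, and Theorem 1 applies. Finally, each of the finitely many spaces $V_\tau$ that miss $X$ lies at positive distance from it. ∎

How does the required $N$ grow with $n$? Theorem 1 does not say, since $\Delta_\lambda$ involves partial rankings that may be too rare to observe. For RIMs we can replace it by the total variation distance $\mathrm{TV}_\lambda$ between the laws of $\sigma$. We write $\mathrm{TV}$ for the distance between the laws of the complete rankings, and call $\max_e\sum_f|X_{ef}|$ the *width* of $X$.

**Theorem 5** *Let $\lambda$ have $K\ge3$ grades. Let $X$ be a RIM of width at most $\beta$, and let $X'$ be any RIM, on any tree. Then*

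$$\mathrm{TV}(X,X')\le18\,n^8e^{12\beta}\ \mathrm{TV}_\lambda(X,X').$$

The proof rests on the following lemma. Two RIMs with equal cyclic sums can be joined by successively moving the root, and each move is visible in the first grade.

**Lemma 6** *Let $Y,Y'$ be RIMs with $C_Y=C_{Y'}$. Fix $1\le t\le n-1$ and let $F(S)=\log(P_{Y'}(S)/P_Y(S))$ on $t$-sets. Suppose that for every $e\ne f$, some $(t-1)$-set $U$ avoiding them satisfies $|F(Ue)-F(Uf)|\le\eta$. Then $\|Y-Y'\|\le n\eta$.*

**Proof.** If a matrix is constant across a partition of $\mathcal E$ into two parts, call a change of that constant by $h$ a *move*. Along a sequence of moves from $Y$ to $Y'$, the contributions to $F(Ue)-F(Uf)$ add. By (7) and (9), a move contributes zero if its partition does not separate $e$ from $f$. Otherwise it contributes between $2|h|$ and $2n|h|$ in absolute value, whatever $U$ is.

Write $Y'_{ef}=Y_{ef}+u_e-u_f$. Let $(A,B)$ and $(A',B')$ be the root partitions of $Y$ and $Y'$, with weights $x$ and $x'$.

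*The partitions do not cross.* Suppose one of the four intersections is empty. After renaming, $A\subseteq A'$ and $B'\subseteq B$. On $A\times B'$ we have $u_e-u_f=x'-x$, so $u$ is constant on $A$.

Fix $o\in A$ and restrict the tree of $Y'$ to $B\cup\{o\}$. Let $T_1,\dots,T_m$ be the subtrees hanging off the path from $o$ to the root, in that order. Let $y_k$ be the value of $Y'$ on $\{o\}\times T_k$, and put $T_0=A$, $y_0=x$. Then $u=u_o+y_0-y_k$ on $T_k$. It follows that $Y=Y'$ within each $T_k$, and

$$Y'=y_k,\qquad Y=y_j\qquad\text{on }T_j\times T_k,\quad j<k.$$

Let $Y^{(i)}$ agree with $Y$ within each $T_k$, and equal $y_{\mathrm{median}(i,j,k)}$ on $T_j\times T_k$ for $j<k$. Then $Y^{(0)}=Y$ and $Y^{(m)}=Y'$. The step from $Y^{(i)}$ to $Y^{(i+1)}$ is a move by $y_{i+1}-y_i$ between $T_0\cup\dots\cup T_i$ and its complement. It is the only move separating $T_i$ from $T_{i+1}$, so its size is at most $\eta/2$. There are fewer than $n$ moves.

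*The partitions cross.* Now the sets

$$T_1=A\cap A',\quad T_2=A\cap B',\quad T_3=B\cap B',\quad T_4=B\cap A'$$

are all nonempty. Comparing $Y$ and $Y'$ on $T_1\times T_3$ and $T_2\times T_4$ shows that $u$ has a constant value $u_j$ on each $T_j$, with $u_1-u_3=x'-x$ and $u_2-u_4=-x'-x$.

Put $y=x'-u_1+u_2$. Substitution gives $Y=y$ on $T_1\times T_2$ and $T_3\times T_4$, and $Y'=y$ on $T_2\times T_3$ and $T_4\times T_1$. Hence three moves lead from $Y$ to $Y'$:

1. on $(T_1\cup T_2)\times(T_3\cup T_4)$, change $x$ to $y$;
2. on $(T_1\cup T_2\cup T_3)\times T_4$, change $y$ to $-y$;
3. on $(T_4\cup T_1)\times(T_2\cup T_3)$, change $y$ to $x'$.

Call their increments $h_1,h_2,h_3$. Only the first separates $T_2$ from $T_3$, and only the third separates $T_1$ from $T_2$. So $|h_1|,|h_3|\le\eta/2$. Only the last two separate $T_3$ from $T_4$, so $2|h_2|\le\eta+2n|h_3|\le(n+1)\eta$. The three sizes sum to at most $(n+3)\eta/2\le n\eta$. ∎

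**Proof of Theorem 5.** By merging grades, assume $K=3$. Put $\xi=2n^2e^{12\beta}\,\mathrm{TV}_\lambda(X,X')$. The claim is $\mathrm{TV}\le9n^6\xi$, so we may assume $\xi\le1/2$.

*Finding accurate probabilities.* A relabeling that moves $j$ items changes the exponent in (1) by at most $2j\beta$. By averaging over triples, some $a',b',c'$ satisfy

$$P_X(a'\in E_1,\ b'\in E_2,\ c'\in E_3)\ge\frac{n_1n_2n_3}{n(n-1)(n-2)}\ge n^{-2}.$$

Fix any distinct $a,b,c$, and a relabeling of $\{a,b,c,a',b',c'\}$ that carries $(a',b',c')$ to $(a,b,c)$. It maps the partial rankings $\sigma$ in the displayed event into distinct, disjoint sextuples of the kind used in Lemma 2. All members of such a sextuple arise from $\sigma$ by moving at most six items, so each has probability at least $e^{-12\beta}P_X(\sigma)$.

The minimum probabilities of the sextuples therefore sum to at least $e^{-12\beta}n^{-2}$, while $\sum_\sigma|P_{X'}(\sigma)-P_X(\sigma)|=2\mathrm{TV}_\lambda$. Some sextuple thus has $\sum|P_{X'}/P_X-1|\le\xi$, and hence $\sum|\log(P_{X'}/P_X)|\le2\xi$. Lemma 2 gives

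$$|C_X(a,b,c)-C_{X'}(a,b,c)|\le\xi.\tag{12}$$

Apply the same argument to $S=E_1$ and the event $\{a'\in S,\ b'\notin S\}$, with pairs $\{Ue,Uf\}$ in place of sextuples. For every $e\ne f$, it produces a set $U$ with

$$\Big|\log\frac{P_{X'}(Ue)}{P_X(Ue)}\Big|+\Big|\log\frac{P_{X'}(Uf)}{P_X(Uf)}\Big|\le2\xi.\tag{13}$$

*Making the cyclic sums equal.* The off-diagonal entries of $X$ and $X'$ form a set of at most $4(n-1)$ numbers, symmetric about zero. Cut it into groups at every gap longer than $\xi$, and replace each number by the midpoint of its group. This map is odd and moves each number by at most $2n\xi$. It turns $X,X'$ into RIMs $Y,Y'$ on the same respective trees.

In a RIM, each cyclic sum equals one entry, selected by the tree. Indeed, if $c$ is the first of $a,b,c$ to split off, then $X_{bc}+X_{ca}=0$ and $C_X(a,b,c)=X_{ab}$. By (12), corresponding cyclic sums of $X$ and $X'$ lie in the same group. Hence $C_Y=C_{Y'}$.

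By (3) and (13), Lemma 6 applies with $t=n_1$ and $\eta=2\xi+4n(n-1)\cdot2n\xi\le8n^3\xi$. So $\|X-X'\|\le n\eta+4n\xi\le9n^4\xi$. Finally, (3) for complete rankings gives $\mathrm{TV}\le n^2\|X-X'\|\le9n^6\xi$. ∎

**Corollary 7** *Fix a shape with $K\ge3$, a bound $\beta$, and $\varepsilon,\alpha\in(0,1/2)$. There is an estimator that takes*

$$N=\mathrm{poly}(n)\,e^{O(\beta)}\,\varepsilon^{-2}\log\frac1{\varepsilon\alpha}$$

*i.i.d. partial rankings of this shape from any RIM $X$ of width at most $\beta$, with unknown tree, and returns a RIM $\hat X$ with $\mathrm{TV}(X,\hat X)\le\varepsilon$ with probability at least $1-\alpha$.*

**Proof.** Let $\kappa=\varepsilon/(18n^8e^{12\beta})$. Take as candidates all RIMs whose weights are multiples of $\kappa/(6n^2)$ in $[-\beta,\beta]$. Their number is $M\le(2n)^n(1+12n^2\beta/\kappa)^n$. By (3), one of them is within $\kappa/6$ of $X$ in $\mathrm{TV}_\lambda$.

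Use Yatracos' minimum distance estimate (Devroye and Lugosi, 2001, Theorem 6.3). Its total variation error is at most three times that of the best candidate, plus twice the largest deviation between empirical and true probabilities over at most $M^2$ fixed events. By Hoeffding's inequality, that deviation is at most $\kappa/4$ with probability $1-\alpha$ once $N\ge8\kappa^{-2}\log(2M^2/\alpha)$. Then $\mathrm{TV}_\lambda(X,\hat X)\le\kappa$, and Theorem 5 applies. ∎

For example, suppose that $|\theta_i|\le c/|\mathcal L_i\cup\mathcal R_i|$ at every node. If the nodes above an item have sizes $1=s_0<s_1<\dots<s_m=n$, the absolute weights in its row sum to at most $\frac c2\sum_j(s_j-s_{j-1})/s_j\le\frac c2\log n$. For fixed $c$, the sample size is then polynomial in $n$.

Exponential dependence on $\beta$ cannot be avoided. Take the Mallows model with $\theta=2$, whose width is $\beta=n-1$, and any three-grade shape with $n\ge4$. Its largest grade has size $s\ge\max(2,n/3)$. Let $a,b$ be the items that the reference permutation puts in places $j=\lfloor s/2\rfloor$ and $j+1$ of that grade, and obtain $X'$ by exchanging their labels. The event $a\prec b$ shows that $\mathrm{TV}(X,X')\ge\tanh1$.

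On the other hand, exchanging $a$ and $b$ alters $\sigma$ only if one of them is displaced by at least $j$ places. For each item, this has probability at most $2e^{-\theta j}/(1-e^{-\theta})$ (Braverman and Mossel, 2009, Lemma 17). Hence $\mathrm{TV}_\lambda(X,X')\le10e^{-\beta/3}$, and distinguishing the two models takes $\Omega(e^{\beta/3})$ ratings.

## 5 Contributions

We considered inversion models with finite weights, observed through partial rankings of all the items whose shape is independent of the ranking. We obtained:

1. An exact criterion: a shape identifies the full inversion family, or the class of all RIMs, if and only if it has at least three grades. In that case the log-probabilities determine the weights with a Lipschitz constant that is uniform over all parameter values.
2. A description of what two grades retain about a RIM. They determine the parameters of a known tree. With the tree unknown, they determine almost every model if both grades have at least two items, and they rule out no tree otherwise.
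3. Root-$N$ consistency of ML estimation from three or more grades, for fixed $n$, including the structure of a RIM.
4. A bound on the distance between two RIMs in terms of the distance between their ratings with three or more grades. It yields polynomial sample size for RIMs of logarithmic width, and its exponential dependence on the width is necessary.

The powers of $n$ have not been optimized. The finite-sample bound is proved only for RIMs, and the estimator attaining it searches exhaustively. We leave open whether such a bound holds for the whole family (1), and whether it can be attained in polynomial time for every shape with at least three grades.

## References

Babington Smith, B. (1950). Discussion of Professor Ross's paper. *Journal of the Royal Statistical Society B*, 12:53–56.

Braverman, M. and Mossel, E. (2009). Sorting from noisy information. arXiv:0910.1191.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

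Fligner, M. A. and Verducci, J. S. (1986). Distance based ranking models. *Journal of the Royal Statistical Society B*, 48:359–369.

Huang, J., Kapoor, A., and Guestrin, C. (2012). Riffled independence for efficient inference with partial rankings. *Journal of Artificial Intelligence Research*, 44:491–532.

Jiang, X., Lim, L.-H., Yao, Y., and Ye, Y. (2011). Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127:203–244.

Lebanon, G. and Mao, Y. (2008). Non-parametric modeling of partially ranked data. *Journal of Machine Learning Research*, 9:2401–2429.

Meek, C. and Meilă, M. (2014). Recursive inversion models for permutations. In *Advances in Neural Information Processing Systems 27*, pages 631–639.

Meilă, M. and Meek, C. (n.d.). Inversion models beyond sufficient statistics. Manuscript.

Sturmfels, B. and Welker, V. (2012). Commutative algebra of statistical ranking. *Journal of Algebra*, 361:264–286.

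Wagner, A. (2023). *Exponential Family Models for Rich Preference Ranking Data*. PhD thesis, University of Washington.

Zhao, Z. and Xia, L. (2019). Learning mixtures of Plackett–Luce models from structured partial orders. In *Advances in Neural Information Processing Systems 32*.
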